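# Contracting Neural Networks: A Vertex Proof of the LMI Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gokhale, Proskurnikov, Kawano and Bullo give eight linear matrix inequalities (LMIs) that are sufficient for firing-rate and Hopfield networks to contract in a weighted Euclidean norm. The LMIs cover continuous and discrete time, and elementwise activations with slopes in $[-1,1]$ or $[0,1]$. We prove all eight cases, with the same norms and rates, in two steps. By convexity only extreme slopes matter, and at extreme slopes the auxiliary matrix cancels from the LMI. The proof uses no multiplier inequality, Lur'e criterion or S-procedure. We also replace the four-case proof of the duality between the two architectures by one dimension count, and give a self-contained proof of the accompanying theorem on low-gain integral control.

## I. Introduction

*a) Motivation:* A contracting recurrent network forgets its initial state exponentially fast and, under a constant input, has a unique equilibrium. Both properties are needed when the network serves as a plant model or as an implicit layer. The main theorem of [1, Theorem 5] certifies contraction of firing-rate neural networks (FRNNs) and Hopfield neural networks (HNNs) through a table of LMIs. Each LMI involves a matrix $P$, which defines the norm, and an auxiliary diagonal matrix $Q$. We look for a derivation of this theorem that requires as little theory as possible.

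*b) Relevant Literature:* The closest work is [1] and its extended version [2, Theorem 12], and these contain the only proofs of the full table that we know. Both turn the slope bounds into an incremental multiplier inequality and combine it with the LMI by the S-procedure, inside a general lemma on Lur'e systems. The continuous-time lemma is due to D'Alto and Corless [3]. Related criteria appear in [4], [5].

The ingredients used here are classical. Checking a Lyapunov inequality at the vertices of a matrix polytope is standard [6]. It is applied to neural networks in [7], [8], and it serves in [1, Proposition 9] to rule out contraction in an example. Our dimension count is a nonstrict form of the dualization lemma [9]. The integral control theorem of [1] rests on the singular perturbation theorem of [10]. Contraction-based treatments of two time scales are given in [2], [11], and our Lyapunov function for that problem is of the usual composite type [12].

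*c) Contributions:* First, Theorem 1 proves the full statement of [1, Theorem 5] without auxiliary lemmas. A diagonal matrix of extreme slopes satisfies $D^2=I$ or $D^2=D$, and these identities remove $Q$ from the LMIs. The earlier proof is already short, so the gain lies in the tools required more than in length; Remark 2 makes the comparison precise.

Second, Theorem 3 proves the reductions and the duality of [1, Theorem 7] without Schur complements or separate cases. It also improves the rate obtained in passing from discrete time with factor $\rho\in(0,1)$ to continuous time.

Third, Theorem 6 reproves [1, Theorem 14], for plants that contract uniformly in the input, without invoking a singular perturbation theorem.

Section II fixes definitions, Section III treats the LMIs, and Section IV treats integral control.

## II. Background

### A. Notation

For symmetric $M$, we write $M\succ0$ if it is positive definite and $M\preceq0$ if it is negative semidefinite. For $P\succ0$ we set $\|x\|_P^2=x^\top Px$. Stacked column vectors are written $(a,b)$, and $\otimes$ is the Kronecker product.

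### B. Contraction theory

Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz and let $P\succ0$. For two states $x_1,x_2$, put $\xi=x_1-x_2$ and $v=F(x_1)-F(x_2)$. The system $x^+=F(x)$ is *contracting with factor* $\rho\in[0,1)$ if $\|v\|_P\le\rho\|\xi\|_P$ for all $x_1,x_2$. The system $\dot x=-x+F(x)$ is *contracting with rate* $c>0$ if $\xi^\top P(v-\xi)\le-c\|\xi\|_P^2$ for all $x_1,x_2$. These are the notions called strong and strong infinitesimal contractivity in [1]. Both read $E(\xi,v)\le0$, where

$$
E(\xi,v)=\begin{cases}\|v\|_P^2-\rho^2\|\xi\|_P^2&\text{in discrete time},\\ 2\xi^\top Pv-2(1-c)\|\xi\|_P^2&\text{in continuous time}.\end{cases}\tag{1}
$$

### C. Activation functions

An elementwise map $\Psi:\mathbb R^n\to\mathbb R^n$ has *slopes in* $[k_1,k_2]$ if all difference quotients of its components lie in this interval. Equivalently, for all $y_1,y_2$,

$$
\Psi(y_1)-\Psi(y_2)=D(y_1-y_2)\tag{2}
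$$

for some $D=\operatorname{diag}(d_1,\dots,d_n)$, depending on $y_1,y_2$, with $d_i\in[k_1,k_2]$. We call $D$ a *vertex* if every $d_i$ is $k_1$ or $k_2$. As in [1], the classes with slopes in $[-1,1]$ and in $[0,1]$ are named CONE and MONE.

## III. Contraction of FRNNs and HNNs

Given a synaptic matrix $W\in\mathbb R^{n\times n}$, a matrix $B\in\mathbb R^{n\times m}$ and a constant input $u\in\mathbb R^m$, the networks are $x^+=F(x)$ and $\dot x=-x+F(x)$ with

$$
F(x)=\Psi(Wx+Bu)\quad\text{(FRNN)},\qquad F(x)=W\Psi(x)+Bu\quad\text{(HNN)}.
$$

**Table I.** The matrices $L$ in the conditions $L\preceq0$ of [1].

| Network | Class | Discrete time | Continuous time |
|---|---|---|---|
| FRNN | CONE | $\begin{bmatrix}-\rho^2P+W^\top QW&0\\0&P-Q\end{bmatrix}$ | $\begin{bmatrix}-2(1-c)P+W^\top QW&P\\P&-Q\end{bmatrix}$ |
| FRNN | MONE | $\begin{bmatrix}-\rho^2P&W^\top Q\\QW&P-2Q\end{bmatrix}$ | $\begin{bmatrix}-2(1-c)P&P+W^\top Q\\P+QW&-2Q\end{bmatrix}$ |
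| HNN | CONE | $\begin{bmatrix}-\rho^2P+Q&0\\0&W^\top PW-Q\end{bmatrix}$ | $\begin{bmatrix}-2(1-c)P+Q&PW\\W^\top P&-Q\end{bmatrix}$ |
| HNN | MONE | $\begin{bmatrix}-\rho^2P&Q\\Q&W^\top PW-2Q\end{bmatrix}$ | $\begin{bmatrix}-2(1-c)P&PW+Q\\W^\top P+Q&-2Q\end{bmatrix}$ |

**Theorem 1 (The eight contraction conditions; [1, Theorem 5]).** Consider an FRNN or HNN with constant input and a CONE or MONE activation. Let $P\succ0$, and let $\rho\in[0,1)$ in discrete time or $c>0$ in continuous time. Suppose that the corresponding matrix in Table I satisfies $L\preceq0$ for some diagonal $Q\succ0$. Then the network is contracting in $\|\cdot\|_P$ with factor $\rho$ or rate $c$, respectively.

*Proof. Step 1: only vertices matter.* Fix $x_1,x_2$ and put $\xi=x_1-x_2$. By (2), $F(x_1)-F(x_2)=J_D\xi$, where $J_D=DW$ for the FRNN and $J_D=WD$ for the HNN. The function $D\mapsto E(\xi,J_D\xi)$ is convex, so we can move $d_1,\dots,d_n$ in turn to an endpoint of the slope interval without decreasing it. It therefore suffices to prove

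$$
E(\xi,J_D\xi)\le0\quad\text{for all }\xi\in\mathbb R^n\text{ and all vertices }D.\tag{3}
$$

*Step 2: at a vertex, $Q$ cancels.* For $\xi,\psi\in\mathbb R^n$, let $(z,v)=(W\xi,\psi)$ for the FRNN and $(z,v)=(\xi,W\psi)$ for the HNN. In every entry of Table I, separating the terms in $P$ from the terms in $Q$ gives

$$
\begin{bmatrix}\xi\\\psi\end{bmatrix}^{\!\top}\!L\begin{bmatrix}\xi\\\psi\end{bmatrix}=E(\xi,v)+G(z,\psi),\qquad
G(z,\psi)=\begin{cases}z^\top Qz-\psi^\top Q\psi&\text{(CONE)},\\2z^\top Q\psi-2\psi^\top Q\psi&\text{(MONE)}.\end{cases}\tag{4}
$$

Take $\psi=Dz$ with $D$ a vertex, so that $v=J_D\xi$. The matrix $D$ commutes with $Q$, and $D^2=I$ (CONE) or $D^2=D$ (MONE). Hence $G(z,Dz)=0$, and $L\preceq0$ gives (3). ∎

**Remark 2 (Comparison with the earlier proof).** The proof in [1], [2] attaches an incremental multiplier to each activation class, derives a Lur'e criterion in each time domain by the S-procedure, and then writes the networks in Lur'e form. Here these steps are replaced by one fact: a convex function on an interval is largest at an endpoint. The LMI is applied only to linear networks, in which each neuron transmits, blocks or negates its input. Only the diagonality of $Q$ is used, and not its sign.

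We do not claim a large saving in length. With its lemmas unfolded, the earlier argument amounts to (4) together with the inequality $G(z,Dz)\ge0$ for all admissible slopes, and then it too takes a few lines. The vertex argument does not need that inequality. It also derives contraction from (3), which for a given $P$ can hold when the LMI is infeasible (Example 5).

### A. Reductions and duality

**Theorem 3 (Relations among the conditions; cf. [1, Theorem 7]).** Let $P\succ0$, let $Q\succ0$ be diagonal, and let $c>0$ and $\rho\in[0,1)$.

1. Each CONE condition implies the corresponding MONE condition with the same data.
2. Each discrete-time condition implies the corresponding continuous-time condition with $c=(1-\rho^2)/2$. If $\rho>0$, it also implies that condition with the larger rate $c=1-\rho$ and with $Q/\rho$ in place of $Q$.
3. In continuous time put $\tau=1$. In discrete time assume $\rho>0$ and put $\tau=\rho^2$. Then $(W,P,Q)$ satisfies an FRNN condition if and only if $(W^\top,\tau^{-1}P^{-1},Q^{-1})$ satisfies the corresponding HNN condition with the same $c$ or $\rho$.

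Increasing $\rho$ preserves each discrete-time condition. So when $\rho$ is free in $[0,1)$, the restriction $\rho>0$ loses no synaptic matrix, and transposition exchanges the sets of matrices certified for the two architectures.

*Proof.* For statement 1, use (4) and $G_{\rm CONE}-G_{\rm MONE}=\|z-\psi\|_Q^2$.

For statement 2, let $\theta>0$ and $2\theta(1-c)=\theta^2+\rho^2$. Then $E_{\rm disc}-\theta E_{\rm cts}=\|v-\theta\xi\|_P^2$, so

$$
E_{\rm cts}+G/\theta\le(E_{\rm disc}+G)/\theta\le0 .
$$

The two claims are the cases $\theta=1$ and $\theta=\rho$.

For statement 3, the forms $E$ and $G$ have matrices $T\otimes P$ and $N\otimes Q$, where

$$
T=\begin{bmatrix}-\rho^2&0\\0&1\end{bmatrix}\text{ or }\begin{bmatrix}-2(1-c)&1\\1&0\end{bmatrix},\qquad
N=\begin{bmatrix}1&0\\0&-1\end{bmatrix}\text{ or }\begin{bmatrix}0&1\\1&-2\end{bmatrix}.
$$

Since $\det T=-\tau<0$ and $\det N=-1$, the matrix $H=\operatorname{diag}(T\otimes P,N\otimes Q)$ has $2n$ positive and $2n$ negative eigenvalues. Consider the orthogonal complements

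$$
\mathcal S=\{(\xi,\psi,W\xi,\psi):\xi,\psi\in\mathbb R^n\},\qquad
\mathcal S^\perp=\{(W^\top\varphi,-\eta,-\varphi,\eta):\eta,\varphi\in\mathbb R^n\}.
$$

By (4), the FRNN condition says that $H$ is nonpositive on $\mathcal S$. The formula for a $2\times2$ inverse gives

$$
(b,-a)^\top(T\otimes P)^{-1}(b,-a)=\frac{1}{\det T}\,(a,b)^\top(T\otimes P^{-1})(a,b),
$$

and likewise for $N$ and $Q$. Hence, for $y=(W^\top\varphi,-\eta,-\varphi,\eta)$, the number $-y^\top H^{-1}y$ is the HNN form (4) at $(\eta,\varphi)$ with data $(W^\top,\tau^{-1}P^{-1},Q^{-1})$. The HNN condition thus says that $-H^{-1}$ is nonpositive on $\mathcal S^\perp$.

Suppose that $H$ is nonpositive on $\mathcal S$ but $y^\top H^{-1}y<0$ for some $y\in\mathcal S^\perp$. The vector $h=H^{-1}y$ is not in $\mathcal S$, because $y^\top h\ne0$. For $s\in\mathcal S$ and $t\in\mathbb R$,

$$
(s+th)^\top H(s+th)=s^\top Hs+t^2y^\top H^{-1}y\le0 .
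$$

So $H$ is nonpositive on a $(2n+1)$-dimensional subspace of $\mathbb R^{4n}$, which is impossible with $2n$ positive eigenvalues. The converse is the same argument applied to $-H^{-1}$ and $\mathcal S^\perp$. ∎

### B. Which conditions are necessary?

Step 1 of the proof of Theorem 1 loses nothing. This is the familiar vertex criterion [6], [7].

**Corollary 4 (Exact test in a given norm).** Fix $P\succ0$ and $\rho\in[0,1)$ or $c>0$. A network is contracting in $\|\cdot\|_P$ with this factor or rate for every activation in its class (CONE or MONE) if and only if (3) holds.

*Proof.* Sufficiency is Step 1. For necessity, take $\Psi(y)=Dy$ with $D$ a vertex. ∎

**Example 5 (The vertex test can hold without the LMI).** Consider the discrete-time HNN with CONE activations, $n=3$, $W=\mathbf 1\mathbf 1^\top/6$ and $P=I+\mathbf 1\mathbf 1^\top$, where $\mathbf 1=(1,1,1)$. For a sign vector $s$ we have $s^\top P^{-1}s=3-(\mathbf 1^\top s)^2/4\le11/4$. With $D=\operatorname{diag}(s)$, Cauchy–Schwarz gives

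$$
\|WD\xi\|_P^2=\tfrac13(s^\top\xi)^2\le\tfrac{11}{12}\|\xi\|_P^2 ,
$$

so (3) holds with $\rho^2=11/12$.

The LMI requires $\mathbf 1\mathbf 1^\top/3\preceq Q\preceq\rho^2P$. Testing the first inequality on $\mathbf 1$ gives $\operatorname{tr}Q\ge3$. Testing the second on the three differences of coordinate vectors and summing gives $\operatorname{tr}Q\le3\rho^2$. For this $P$, the LMI is therefore infeasible for every $\rho<1$.

## IV. Application to Integral Control

Let $f(x,u)=-x+\Psi(Wx+Bu)$. Given an output matrix $C$ and a constant reference $r$, consider

$$
\dot x=f(x,u),\qquad\dot u=\varepsilon K(r-Cx).\tag{5}
$$

**Theorem 6 (Reference tracking; cf. [1, Theorem 14]).** Assume:

- (A1) $\Psi$ is elementwise with slopes in $[\delta,1]$.
- (A2) For each $u$, the equation $f(x,u)=0$ has a unique solution $x^\star(u)$, as it does when the plant is contracting. Moreover, $Cx^\star(u^\star)=r$ for some $u^\star$.
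- (A3) There exist $c_r>0$, $P\succ0$, a diagonal $Q\succ0$ and a matrix $Y$ such that

$$
\begin{bmatrix}2c_rP-2\delta B^\top QB&Z-YC\\(Z-YC)^\top&-R\end{bmatrix}\preceq0,\tag{6}
$$

where $A=I-W$, $Z=B^\top Q((1-\delta)I+2\delta A)$ and $R=2\delta A^\top QA+(1-\delta)(QA+A^\top Q)$.

Set $K=P^{-1}Y$. Then:

1. The reduced system $\dot u=K(r-Cx^\star(u))$ is contracting in $\|\cdot\|_P$ with rate $c_r$.
2. Suppose that $\dot x=f(x,u)$ is contracting with a rate $c$ and in a weighted Euclidean norm $\|\cdot\|_X$ that do not depend on $u$. Then, for all sufficiently small $\varepsilon>0$, the equilibrium $(x^\star(u^\star),u^\star)$ of (5) is globally exponentially stable. In particular, $Cx(t)\to r$.

*Proof.* For statement 1 we follow the argument of [1], written directly in terms of increments. Given $u_1,u_2$, put $x_j=x^\star(u_j)$, $w=u_1-u_2$, $\xi=x_1-x_2$ and $z=W\xi+Bw$. By (2), $\xi=Dz$ with $d_i\in[\delta,1]$. Since $z-\xi=Bw-A\xi$ and $\xi-\delta z=(1-\delta)\xi-\delta(Bw-A\xi)$, evaluating (6) at $(w,\xi)$ gives

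$$
2c_r\|w\|_P^2-2w^\top PKC\xi+2(\xi-\delta z)^\top Q(z-\xi)\le0 .
$$

The last term equals $2\sum_iQ_{ii}(d_i-\delta)(1-d_i)z_i^2\ge0$. Hence $-w^\top PKC\xi\le-c_r\|w\|_P^2$, which is the required contraction inequality.

For statement 2, plant contraction and $f(x_1,u_1)=f(x_2,u_2)=0$ give

$$
c\|\xi\|_X^2\le\xi^\top X\bigl(f(x_2,u_1)-f(x_2,u_2)\bigr).
$$

As $f$ is globally Lipschitz, so is $x^\star$. Multiply $X$ by a positive scalar so that $\|\xi\|_X\le\|w\|_P$ for all $u_1,u_2$. Choose $k>0$ with $\|KCx\|_P\le k\|x\|_X$ for all $x$.

Along a solution of (5), let $a=\|x-x^\star(u)\|_X$ and $b=\|u-u^\star\|_P$. Then

$$
\dot u=-\varepsilon KC\bigl(x-x^\star(u)\bigr)-\varepsilon KC\bigl(x^\star(u)-x^\star(u^\star)\bigr).
$$

The locally Lipschitz curve $x^\star(u(t))$ therefore has speed at most $\|\dot u\|_P\le\varepsilon k(a+b)$ in $\|\cdot\|_X$. By plant contraction and statement 1, for almost every $t$,

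$$
\tfrac12\tfrac{d}{dt}(a^2+b^2)\le-ca^2+\varepsilon ka(a+b)+\varepsilon kab-\varepsilon c_rb^2 .
$$

The right side is a negative definite form in $(a,b)$ whenever

$$
0<\varepsilon<\frac{c\,c_r}{k(c_r+k)} .
$$

For such $\varepsilon$, the quantity $a^2+b^2$ decays exponentially. Since $a$ and $\|x-x^\star(u^\star)\|_X$ differ by at most $b$, this quantity is comparable to the squared distance from the equilibrium. ∎

## V. Conclusion

The eight sufficient conditions of [1] follow from convexity in the slopes and the cancellation of $Q$ at extreme slopes. The identity (4) used in that proof also yields the reductions and the duality among the conditions. Example 5 shows that the LMIs can be conservative in a prescribed norm. We have not determined how conservative they are when $P$ may be chosen freely.
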